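# A Short Classical Proof of the Quantum Interior Point Bound for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Jiang, Song, Tao and Zhang stated that a quantum computer can solve a semidefinite program with $m$ constraints on $n\times n$ matrices in time $(mn^{1.5}+n^3)\cdot\mathrm{poly}(\kappa,\log(mn/\epsilon))$, where $\kappa$ bounds the condition numbers met along the way. Their argument combines block encodings, quantum linear system solvers, tomography and a robust interior point framework.

We prove the theorem, with a smaller time bound, by a deterministic classical algorithm and elementary linear algebra. On the modified program that their solver follows, the slack matrix always reaches condition number $\Omega(n^2)$. The stated time therefore suffices to read the whole input in every iteration. We also show that the theorem becomes false if $\kappa$ is measured on the unmodified program.

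## 1 Introduction

We study the following pair of problems.

**Definition 1.1** (Semidefinite programming). Given symmetric $C,A_1,\dots,A_m\in\mathbb R^{n\times n}$ and $b\in\mathbb R^m$, the primal and dual semidefinite programs (SDPs) are
$$\max\{\langle C,X\rangle:\ \langle A_i,X\rangle=b_i\ \forall i\in[m],\ X\succeq0\},\qquad \min\Big\{\langle b,y\rangle:\ \sum_{i=1}^m y_iA_i-C\succeq0\Big\}.$$
As usual, the $A_i$ are linearly independent, the primal is feasible, and every feasible $X$ has spectral norm at most $R$. We put $L:=\|C\|>0$.

The input has $mn^2$ entries. Two high-accuracy solvers are relevant here.

- The classical solver of Jiang, Kathuria, Lee, Padmanabhan and Song [JKL+20].
  - Its cost is $\widetilde O(\sqrt n(mn^2+m^\omega+n^\omega))$.
- The quantum solver of Huang, Jiang, Song, Tao and Zhang [HJS+22b, Theorems 1.2 and 8.5].
  - It makes $\widetilde O(\sqrt n)$ iterations, each of stated cost
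$$\widetilde O\big((m\mu(\mathsf A)+n^2\mu(S))\cdot\kappa(\mathsf A)\kappa(S)\kappa(H)^3\big).\tag{1}$$

Here $\mathsf A$ is the matrix with rows $\mathrm{vec}(A_i)$, $S$ is the slack matrix, and $H$ is the Hessian of the barrier. The symbol $\kappa(\cdot)$ bounds a condition number over the run, and $\mu(\cdot)\ge1$ is a block encoding factor. The analysis behind (1) tracks several kinds of quantum error through every Newton step, so it is natural to ask:

> *How much of this machinery does the bound (1) need?*

It needs none. The formal version of the following statement is Theorem 7.3.

**Theorem 1.2** (Main result, informal). *A deterministic classical algorithm solves the SDP to accuracy $\epsilon$ in $\widetilde O(\sqrt n)$ iterations, each of cost $\widetilde O((m+n)\kappa(S)\kappa(H))$. In particular it meets (1), and its total time is at most $(mn^{1.5}+n^3)\cdot\mathrm{poly}(\kappa,\log(mn/\epsilon))$.*

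A classical algorithm is also a quantum algorithm, so this gives the main theorem of [HJS+22b]. That paper also remarks that the theorem yields a speedup on instances with $\kappa=O(1)$. We do not recover that remark, and Appendix A shows that it fails.

## 2 Barriers in the existing proof

**Newton steps: quantum or classical?** The solver of [HJS+22b] approximates the inverse slack, the gradient and the Newton step by three quantum procedures. It then verifies the five conditions of the robust framework of [HJS+22a]. The gradient estimate [HJS+22b, Lemma 8.2] treats $\eta b$ as negligible next to $\mathsf A\,\mathrm{vec}(S^{-1})$, although the two are equal on the central path. We use none of these results.

**Condition numbers: of which program?** To obtain a starting point, the solver first passes to a modified SDP [HJS+22b, Algorithm 3, lines 5–6], and its intermediate matrices belong to that program. The construction is not reprinted there. We take it from [JKL+20, Section 9], whose guarantee is exactly the primal half of [HJS+22b, Theorem 8.5]. We measure $\kappa(S)$ and $\kappa(H)$ on this modified program. With the condition numbers of the unmodified program, no quantum algorithm meets (1) (Proposition A.2).

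**Accuracy: internal or final?** The modified SDP has an accuracy parameter $\delta$, which [HJS+22b] does not distinguish from $\epsilon$. For the primal guarantee one can take $\delta=\epsilon$, and we prove it for every $\epsilon$. For the dual guarantee on the original program, $\delta$ must reflect the scale of the instance and must be $O(1/n)$. Otherwise the modification can cut off every approximate dual solution (Appendix A.1). We make this choice explicit in Remark 7.4.

## 3 Related work

Our algorithm is built from known parts. Bellavia, Gondzio and Porcelli [BGP19] studied a dual barrier method that solves the Newton system iteratively without forming it. The least-squares analysis of Section 6 is due to Roos and Vial [RV92] for linear programs and to He, de Klerk, Roos and Terlaky [HKRT97] for SDPs. We add one error term to it. Our recovery of the primal solution follows [JKL+20, Section 9]. Song and Zhang [SZ26] give classical solvers with no polynomial dependence on $\kappa$, at the price of a much longer analysis.

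Ill-conditioning near the optimum is a familiar feature of interior point methods [AHO98]. Closest to our observation, Mohammadisiahroudi, Augustino, Sampourmahani and Terlaky [MAST23, Section 1.1] remark that the solver of [HJS+22b] depends polynomially on $\kappa$ and $1/\epsilon$. What we add is a lower bound on $\kappa(S)$ that holds for every instance, and the resulting proof of (1). Proposition A.2 adapts the known hardness of high-precision matrix inversion for quantum query algorithms; see [DT09] and [GKS21, Section 5].

## 4 Our technique

**Step 1: follow the central path.** An approximate Newton step keeps the iterate near the path. This comes from expanding one product of two matrices (Lemma 6.2).

**Step 2: never form the Hessian.** Multiplying a vector by $H$ costs $O((m+n)n^2)$. Steepest descent finds the Newton step with $\widetilde O(\kappa(H))$ such products (Lemma 7.2).

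**Step 3: charge the factor $n^2$ to $\kappa(S)$.** Every feasible slack of the modified SDP has trace at least $3/4$. The last slack has an eigenvalue of size $O(\delta^2/n)$. Hence $\kappa(S)\ge\delta^{-2}\ge n^2$ (Lemma 7.1).

## 5 Preliminary

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and Schatten 1-norms of a matrix, and $\|u\|_H:=(u^\top Hu)^{1/2}$. Time counts arithmetic operations.

Let $X^*$ be a primal optimum and $\mathrm{OPT}:=\langle C,X^*\rangle$. The primal feasible set is nonempty and bounded, so some combination of the $A_i$ is positive definite. Thus the dual is strictly feasible, and its value is also $\mathrm{OPT}$ by strong duality [VB96, Theorem 3.1]. This is the only outside result used for Theorem 7.3.

**Definition 5.1** (Modified SDP, [JKL+20]). Let $N:=n+2$. For $i\in[m]$, put
$$\bar A_i:=\mathrm{diag}(A_i,\,0,\,b_i/R-\mathrm{tr}[A_i]),\qquad \bar A_{m+1}:=\mathrm{diag}(I_n,1,0),$$
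$$\bar b:=(b/R,\ n+1),\qquad \bar C:=\mathrm{diag}(\delta C/L,\,0,\,-1).$$

Outside the appendix we assume $0<\delta\le1/(4n)$.

The slack of $z\in\mathbb R^{m+1}$ is $S(z):=\sum_iz_i\bar A_i-\bar C$. Let $\mathcal F$ be the affine space of symmetric $Y$ with $\langle\bar A_i,Y\rangle=\bar b_i$ for all $i\in[m+1]$. Then
$$\langle S(z),Y\rangle=\langle\bar b,z\rangle-\langle\bar C,Y\rangle\qquad\text{for all }Y\in\mathcal F.\tag{2}$$
The space $\mathcal F$ contains both $I_N$ and
$$Y^*:=\mathrm{diag}(X^*/R,\ n+1-\mathrm{tr}[X^*]/R,\ 0)\succeq0.$$
We write $v:=\langle\bar C,Y^*\rangle=\delta\,\mathrm{OPT}/(LR)$.

## 6 The Newton step as a least-squares problem

Fix $\eta>0$ and $z$ with $S=S(z)\succ0$, and let $B_i:=S^{-1/2}\bar A_iS^{-1/2}$. The gradient, Hessian and Newton step of $\eta\langle\bar b,z\rangle-\log\det S(z)$ are
$$g_i=\eta\bar b_i-\mathrm{tr}[B_i],\qquad H_{ij}=\langle B_i,B_j\rangle,\qquad d=-H^{-1}g.$$
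Put $D:=\sum_id_iB_i$ and $\Phi(z,\eta):=\|g\|_{H^{-1}}=\|d\|_H=\|D\|_F$. We call $(z,\eta)$ *centered* if $S(z)\succ0$ and $\Phi(z,\eta)\le1/4$.

**Lemma 6.1** (Least-squares form). *We have*
$$\Phi(z,\eta)=\min_{Y\in\mathcal F}\|I-\eta S^{1/2}YS^{1/2}\|_F,$$
*and the minimum is attained at $Y=\eta^{-1}S^{-1/2}(I-D)S^{-1/2}$. If $(z,\eta)$ is centered, this minimizer satisfies*
$$\tfrac34S^{-1}\preceq\eta Y\preceq\tfrac54S^{-1}.\tag{3}$$

*Proof.* In terms of $W=I-\eta S^{1/2}YS^{1/2}$, the condition $Y\in\mathcal F$ reads $\langle B_i,W\rangle=-g_i$ for all $i$. The matrix $D$ solves these equations and lies in the span of the $B_i$, so it is the solution of least norm. Eq. (3) follows from $\|D\|\le1/4$. ∎

**Lemma 6.2** (Inexact Newton step).

1. *If $(z,\eta)$ is centered and $\|u-d\|_H\le1/20$, then $S(z+u)\succ0$ and $\Phi(z+u,\eta)\le1/8$.*
2. *If $\Phi(z,\eta)\le1/8$ and $0\le\gamma\le1/(10\sqrt N)$, then $(z,(1+\gamma)\eta)$ is centered.*

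*Proof.* For Part 1, let $U:=\sum_iu_iB_i$. Then $\|U-D\|_F\le1/20$ and $\|U\|_F\le3/10$, so
$$S_+:=S(z+u)=S^{1/2}(I+U)S^{1/2}\succ0.$$
Let $Y$ be the minimizer at $(z,\eta)$. The symmetric matrix $W:=I-\eta S_+^{1/2}YS_+^{1/2}$ is similar to $I-\eta YS_+$, and hence to
$$M:=I-(I-D)(I+U)=D-U+DU.$$
Therefore
$$\Phi(z+u,\eta)\le\|W\|_F=\mathrm{tr}[M^2]^{1/2}\le\|M\|_F\le\tfrac1{20}+\tfrac14\cdot\tfrac3{10}=\tfrac18,$$
where the first step is Lemma 6.1, the second uses similarity, and the third is Cauchy–Schwarz.

For Part 2, keep the minimizer $Y$ and multiply $\eta$ by $1+\gamma$. The residual $D$ becomes $(1+\gamma)D-\gamma I$, whose Frobenius norm is at most $1.1/8+1/10<1/4$. ∎

The barrier method runs until it certifies a duality gap of $\delta^2$. Accordingly we set $\eta_{\max}:=2N/\delta^2$ and define
$$\kappa_S:=\sup\kappa(S(z)),\qquad\kappa_H:=\sup\kappa(H(z)),$$
over all centered $(z,\eta)$ with $1\le\eta\le\eta_{\max}$. The next lemma serves only to identify these numbers with the ones in (1). It rests on a standard two-point identity (compare [SZ26, Lemma 4.2]).

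**Lemma 6.3** (Centered points are comparable). *If $(z,\eta)$ and $(z',\eta)$ are centered, then $\frac12S\preceq S'\preceq2S$ and $\frac14H\preceq H'\preceq4H$, where primes refer to $z'$.*

*Proof.* Let $w_j$ be the eigenvalues of $S^{-1/2}S'S^{-1/2}$. Put $K:=\max_j\max(w_j,1/w_j)$ and $q:=(\sum_j(w_j-1)^2/w_j)^{1/2}$. Eq. (2) gives $\langle Y-Y',S'-S\rangle=0$, so
$$\begin{aligned}
q^2&=\langle S^{-1}-S'^{-1},S'-S\rangle\\
&=\langle S^{-1}-\eta Y,\,S'-S\rangle+\langle S'^{-1}-\eta Y',\,S-S'\rangle\\
&\le\|D\|_F\Big(\sum_j(w_j-1)^2\Big)^{1/2}+\|D'\|_F\Big(\sum_j(w_j^{-1}-1)^2\Big)^{1/2}\le\tfrac12\sqrt K\,q.
\end{aligned}$$
Since $q\ge(K-1)/\sqrt K$, we get $K\le2$. For the Hessians, note that $u^\top Hu=\mathrm{tr}[S^{-1}VS^{-1}V]$ with $V=\sum_iu_i\bar A_i$, which is monotone in $S^{-1}$. ∎

The invariant of [HJS+22b] is $\Phi\le\epsilon_N\le1/10$, and its steps in $\eta$ are shorter than ours. By Part 2 of Lemma 6.2, any run that keeps this invariant contains a centered point for every $\eta$ it passes. So $\kappa_S$ and $\kappa_H$ are at most $4$ and $16$ times the largest condition numbers in such a run.

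## 7 Classical second-order SDP solver

Section 7.1 bounds $\kappa_S$ from below, Section 7.2 analyzes the inner loop, and Section 7.3 proves the theorem. As in [HJS+22b], the algorithm is given $\kappa_H$. An upper bound also works, and then replaces $\kappa_H$ in the running time.

> **Algorithm 1.**
>
> 1. Set $z\leftarrow e_{m+1}$ and $\eta\leftarrow1$.
> 2. Compute $S^{-1}$ and $g$ at $(z,\eta)$, and set $u\leftarrow0$.
> 3. Repeat $\lceil2\kappa_H\ln(1/\delta)\rceil$ times: set $r\leftarrow-g-Hu$, and if $r\ne0$ set $u\leftarrow u+\frac{r^\top r}{r^\top Hr}\,r$.
> 4. If $\eta<\eta_{\max}$, set $z\leftarrow z+u$ and $\eta\leftarrow\min\{\eta_{\max},(1+\frac1{10\sqrt N})\eta\}$, and go to Line 2.
> 5. Set $\widetilde Y\leftarrow\eta^{-1}\big(S^{-1}-S^{-1}(\sum_iu_i\bar A_i)S^{-1}\big)$.
> 6. Return $z$, $\ y:=(L/\delta)(z_1,\dots,z_m)$ and $X:=R\,\widetilde Y_{[n]\times[n]}$.

### 7.1 Slack matrix

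This subsection contains the observation that makes quantum subroutines unnecessary.

**Lemma 7.1** (The slack is ill-conditioned). *If $(z,\eta_{\max})$ is centered, then $\kappa(S(z))\ge\delta^{-2}\ge16n^2$.*

*Proof.* For every $z$ with $\langle S(z),Y^*\rangle\ge0$, we have
$$\mathrm{tr}[S(z)]\ge\langle\bar C,Y^*-I\rangle=1-\tfrac\delta L\langle C,I-X^*/R\rangle\ge1-n\delta\ge\tfrac34,\tag{4}$$
where the first step applies (2) to $I$ and to $Y^*$, and the third uses $0\preceq X^*/R\preceq I$. In particular, a centered point has $\|S\|\ge3/(4N)$.

The first $n+1$ diagonal entries of any $Y\in\mathcal F$ sum to $n+1$, so $\|Y\|\ge1$. By (3), $\|S^{-1}\|\ge\frac45\eta_{\max}$. Multiplying the two bounds gives $\kappa(S)\ge3\eta_{\max}/(5N)\ge\delta^{-2}$. ∎

### 7.2 Dual update

We next bound the error and the cost of the inner loop.

**Lemma 7.2** (Steepest descent). *Let $(z,\eta)$ be centered, with $1\le\eta\le\eta_{\max}$. Lines 2–3 take $O((m+n)n^2\kappa_H\log(1/\delta))$ time and give $\|u-d\|_H\le\delta^2/4$.*

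*Proof.* We have $r=H(d-u)$, and the step length in Line 3 minimizes $\|d-u-\alpha r\|_H$ over $\alpha$. The choice $\alpha=1/\|H\|$ would multiply the error by $I-H/\|H\|$. So each repetition multiplies $\|d-u\|_H$ by at most $1-1/\kappa_H$. The initial error is $\|d\|_H\le1/4$, which gives the error bound.

Forming $S$, $S^{-1}$ and $g$ costs $O(mn^2+n^3)$. So does each product with $H$, because
$$(Hu)_i=\Big\langle\bar A_i,\ S^{-1}\Big(\sum_ju_j\bar A_j\Big)S^{-1}\Big\rangle.\qquad∎$$

### 7.3 Combine

We now assemble the lemmas and translate the result back to the original program.

**Theorem 7.3** (Classical second-order SDP solver). *Let $0<\delta\le1/(4n)$. Algorithm 1 makes $O(\sqrt n\log(1/\delta))$ iterations, each in time*
$$O\big((m+n)\,\kappa_S\,\kappa_H\log(1/\delta)\big).$$
*Its output has the following properties.*

1. *The vector $z$ is strictly feasible for the modified dual, and its value is within $\delta^2$ of optimal.*
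2. *The matrix $X$ is positive semidefinite, and*
$$\langle C,X\rangle\ge\langle C,X^*\rangle-\delta LR,\qquad\sum_{i=1}^m|\langle A_i,X\rangle-b_i|\le4n\delta\Big(R\sum_{i=1}^m\|A_i\|_1+\|b\|_1\Big).$$
3. *Let $y^*$ be a dual optimum, with slack $S^*=\sum_iy_i^*A_i-C$. If $\delta\,\mathrm{tr}[S^*]\le L/2$, then*
$$\langle b,y\rangle\le\langle b,y^*\rangle+\delta LR,\qquad\sum_{i=1}^my_iA_i-C\succeq-\delta L\cdot I.$$

*Proof.* **Running time.** The first slack is $\mathrm{diag}(I-\delta C/L,1,1)$. Taking $Y=I$ in Lemma 6.1 gives $\Phi(e_{m+1},1)\le\delta\sqrt n\le1/4$. By Lemmas 7.2 and 6.2, every later pair $(z,\eta)$ is centered too.

The parameter reaches $\eta_{\max}$ after $O(\sqrt N\log\eta_{\max})=O(\sqrt n\log(1/\delta))$ iterations. Lemma 7.1, applied to the last iterate, gives $n^2\le\kappa_S$. Substituting this in Lemma 7.2 gives the time per iteration.

**Part 1.** Let $Y$ be the minimizer of Lemma 6.1 at the last iterate. By (2) and (3), $Y\succ0$ and
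$$\langle\bar b,z\rangle-\langle\bar C,Y\rangle=\langle S,Y\rangle\le\frac{5N}{4\eta_{\max}}=\tfrac58\delta^2.\tag{5}$$
By (2), every feasible $z'$ has $\langle\bar b,z'\rangle\ge\langle\bar C,Y\rangle$. This proves Part 1.

**Part 2.** Put $X':=R\,Y_{[n]\times[n]}$ and $\theta:=Y_{NN}\ge0$, and note that $\mathrm{tr}[X']\le(n+1)R$. Eq. (2) for $Y^*$ gives $\langle\bar b,z\rangle\ge v$, so (5) yields
$$\frac\delta{LR}\big(\langle C,X'\rangle-\mathrm{OPT}\big)\ge\theta-\tfrac58\delta^2.$$
The left side is at most $(2n+1)\delta$. Hence
$$\langle C,X'\rangle\ge\mathrm{OPT}-\tfrac58\delta LR,\qquad\theta\le(2n+1)\delta+\delta^2.$$
Moreover, $Y\in\mathcal F$ gives $\langle A_i,X'\rangle-b_i=\theta(R\,\mathrm{tr}[A_i]-b_i)$.

It remains to pass from $X'$ to $X$. Lemma 7.2 and (3) give
$$\pm(\widetilde Y-Y)\preceq\frac{\delta^2}{4\eta}S^{-1}\preceq\frac{\delta^2}3Y.$$
So $X\succeq0$ and $\|X-X'\|_1\le\frac{\delta^2}3\mathrm{tr}[X']\le\delta R/6$. The loss in the objective is thus at most $(\frac58+\frac16)\delta LR\le\delta LR$. For each constraint,
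$$|\langle A_i,X\rangle-b_i|\le(\theta+\delta/6)(R\|A_i\|_1+|b_i|)\le4n\delta\,(R\|A_i\|_1+|b_i|).$$

**Part 3.** Let $z^*:=(\delta y^*/L,0)$. Then $\langle\bar b,z^*\rangle=v$, so $\langle S(z^*),Y^*\rangle=0$ by (2). The slack has the form $S(z^*)=\mathrm{diag}(\delta S^*/L,0,s)$, and (4) gives $s\ge\frac34-\frac12>0$. Thus $z^*$ is feasible.

Write $z=(\delta y/L,t)$, where $t=S(z)_{n+1,n+1}>0$. By Part 1,
$$\frac\delta{LR}\langle b,y\rangle+(n+1)t=\langle\bar b,z\rangle\le v+\delta^2,$$
which gives the first inequality. Since $Y^*_{n+1,n+1}\ge1$, we also have
$$t\le\langle S(z),Y^*\rangle=\langle\bar b,z\rangle-v\le\delta^2.$$
The top block of $S(z)$ is $\frac\delta L(\sum_iy_iA_i-C)+tI\succ0$, which gives the second inequality. ∎

**Remark 7.4** (Recovering the statements of [HJS+22b]). By Lemma 6.3, our time per iteration is within (1). For $\delta=\epsilon$, Parts 1 and 2 are the two conclusions drawn in the proof of [HJS+22b, Theorem 8.5].

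For an arbitrary $\epsilon>0$, all four inequalities of that theorem hold for the original program, with probability one, on taking
$$\delta=\min\Big\{\frac{\epsilon}{\max(1,L,LR)},\ \frac1{4n},\ \frac L{2\Gamma}\Big\},$$
where $\Gamma>0$ is any upper bound on $\mathrm{tr}[S^*]$. Since $1/\delta\le\kappa_S$, the total time is $O(\sqrt n\,(m+n)\,\kappa_S\kappa_H\log^2\kappa_S)$. This proves Theorem 1.2.

## A Low accuracy and well-conditioned SDP instances

This appendix supports the conventions of Section 2. Theorem 7.3 does not depend on it.

### A.1 Large values of $\delta$

When $\delta=\epsilon>1/(4n)$, the primal guarantee can be met without looking at the constraints.

**Proposition A.1** (Primal guarantee at low accuracy). *For $\delta>1/(4n)$, a matrix satisfying Part 2 of Theorem 7.3 can be found in time $O(n^{2.5})$.*

*Proof.* The odd polynomial $p(x)=(3x-x^3)/2$ maps $[0,1]$ into itself. It satisfies $p(x)\ge\frac{11}8x$ on $[0,\frac12]$ and $1-p(x)\le\frac34(1-x)$ on $[\frac12,1]$. So an $O(\log n)$-fold iterate $f$ of $p$ has $xf(x)\ge|x|-1/(4n^2)$ on $[-1,1]$.

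Let $X:=\frac R2(I+f(C/L))$. Computing it takes $O(\log n)$ matrix products, each of cost $O(n^{2.38})$ [CW90]. We have $0\preceq X\preceq RI$ and
$$\langle C,X\rangle\ge R\sum_j\max(\lambda_j(C),0)-\frac{LR}{8n}\ge\mathrm{OPT}-\delta LR.$$
Finally, $|\langle A_i,X\rangle-b_i|=|\langle A_i,X-X^*\rangle|\le R\|A_i\|_1\le4n\delta R\|A_i\|_1$. ∎

For the dual guarantee, each of the three terms in Remark 7.4 comes from the modified SDP itself, whichever solver is applied to it.

- The modified SDP sees $C$ and $b$ only through $C/L$ and $b/R$. Absolute errors therefore scale with $L$ and $LR$.
- Take $m=1$, $C=A_1=I$ and $b_1=1$, so that $L=R=1$ and $S^*=0$. The last diagonal entry of $S(z)$ is $1-(n-1)\delta y_1$. If $\delta\ge2/(n-1)$, every feasible $z$ has $y_1\le1/2$, and then $y_1A_1-C\preceq-I/2$. So $\delta=O(1/n)$ is necessary.
- The last diagonal entry of $S(z^*)$ is at most $1+n\delta-\delta\,\mathrm{tr}[S^*]/L$. Up to a constant, the hypothesis of Part 3 says that $y^*$ survives the modification.

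### A.2 Condition numbers of the unmodified program

In the input model of [HJS+22b], a quantum random access memory (QRAM) holds the entries of the input. It also holds the data structure of [KP17], whose additional cells depend only on the absolute values of the entries.

**Proposition A.2** (Well-conditioned instances are hard). *There is a family of SDPs with $m=\Theta(n^2)$, $R=1$ and entries of size $O(n^2)$ such that $\kappa(\mathsf A)\le4$, and $\kappa(S)=1$ and $\kappa(H)\le16$ along the whole central path of the unmodified program. On this family, any bounded-error quantum algorithm that finds $y$ with*
$$\langle b,y\rangle\le\langle b,y^*\rangle+1,\qquad\sum_iy_iA_i-C\succeq-I$$
*makes $\Omega(n^4)$ QRAM queries.*

With these condition numbers, the bound of [HJS+22b, Theorem 1.2] would be $\widetilde O(n^{3.5})$.

*Proof.* Let $k:=\lfloor n(n-1)/4\rfloor$. Choose distinct matrices $E_1,\dots,E_k,F_1,\dots,F_k$ of the form $e_pe_q^\top+e_qe_p^\top$ with $p<q$. For $\sigma\in\{\pm1\}^{k\times k}$ and $i,j\in[k]$, put
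$$A_0:=\frac I{\sqrt n},\qquad A_i:=E_i+\frac1k\sum_j\sigma_{ij}F_j,\qquad A_{k+j}:=F_j,\qquad C:=9k\sum_iE_i.$$
Let $b_0:=1/\sqrt n$, and let the other $b_i$ vanish. Then $I/n$ is feasible, and every feasible $X$ has trace $1$.

**Conditioning.** In the orthonormal system $I/\sqrt n,\ E_i/\sqrt2,\ F_j/\sqrt2$, the matrix $\mathsf A$ is $1\oplus\sqrt2M$, where
$$M=\begin{pmatrix}I&\sigma/k\\0&I\end{pmatrix}.$$
Since $\|\sigma/k\|\le1$, both $\|M\|$ and $\|M^{-1}\|$ are at most $2$, so $\kappa(\mathsf A)\le4$. Both $I$ and $C$ lie in the span of the $A_i$, so $(n/\eta)I$ is a slack matrix. The gradient vanishes there, so it is the central slack. Its Hessian is $(\eta/n)^2\mathsf A\mathsf A^\top$.

**Hardness.** The slack of $y$ is
$$\langle b,y\rangle I+\sum_i(y_i-9k)E_i+\sum_j\Big(y_{k+j}+\frac1k\sum_i\sigma_{ij}y_i\Big)F_j,$$
so the optimal value is $0$. For $y$ as in the statement, the slack plus $I$ is positive semidefinite with diagonal entries at most $2$. Its off-diagonal entries are then at most $2$ in absolute value. It follows that
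$$\Big|y_{k+j}+9\sum_i\sigma_{ij}\Big|\le4\qquad\text{for all }j\in[k].$$
Rounding $-y_{k+j}/9$ recovers every column sum of $\sigma$, and hence the parity of its $k^2$ signs.

Computing the parity of $k^2$ bits with bounded error takes at least $k^2/2$ quantum queries [BBC+01]. Each QRAM cell depends on at most one sign, so a QRAM query can be simulated with two queries to $\sigma$. The algorithm therefore makes $\Omega(k^2)=\Omega(n^4)$ QRAM queries. ∎
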